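\documentclass[twoside,11pt]{article}
\usepackage{amsmath}
\usepackage{jmlr2e}
\firstpageno{1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathop{\mathrm{sign}}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}

\begin{document}

\title{The Complexity of Smoothed Agnostic Learning\\
via Calibration and Kernels of Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}%
In smoothed agnostic learning, a learner must come within $\epsilon$ of the
best concept whose input is perturbed by Gaussian noise of level $\sigma$.
We determine, up to a constant factor in the exponent, the statistical query
complexity of this problem for concepts that depend on $k$ unknown directions
in $\R^d$, for all sufficiently small $\sigma$ and $\epsilon$. Put
$m=(k+\ln(1/\epsilon))/\sigma^2$. For sub-Gaussian inputs the complexity is
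$d^{\Theta(m)}$ in high dimension, and we give a matching formula for every
$d\ge 2$. For inputs in a high-dimensional unit ball it is
$(e^{\min\{\sqrt m,\,1/\sigma^2\}}/\epsilon)^{\Theta(1)}$. The exponent
$k/\sigma^2$ is necessary even for concepts of Gaussian surface area at most
$2$. Thus bounded surface area does not reduce the dependence on the intrinsic
dimension. The algorithm responds to forecasts calibrated with respect to the
kernel of a randomization. The lower bound hides a self-dual lattice in a
random subspace. As a consequence, agnostic learning of $k$-dimensional
concepts with margin $\gamma$ has complexity $e^{\Theta(k/\gamma)}$ at fixed
accuracy.
\end{abstract}

\section{Introduction}\label{intro}

Classification without assumptions on the labels is a basic problem of
learning theory. A learner observes independent copies of a pair
$(X,Y)\in\R^d\times\{-1,1\}$ and looks for a hypothesis $h$ whose error
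$\err(h)=\Pr\{h(X)\ne Y\}$ is close to that of the best concept in a given
class. This agnostic problem is believed to be intractable even for
halfspaces.

\citet{CKKMS24} proposed to weaken the competitor. Informally, the learner
sees the input exactly, while the concept sees it with a little noise.

Formally, call a measurable $f:\R^d\to\{-1,1\}$ a {\it $k$-dimensional concept}
if $f(x)=g(U^Tx)$ for some function $g$ and some $d\times k$ matrix $U$ with
orthonormal columns. Let ${\cal C}_k$ be the class of all such concepts. With
$Z$ an independent standard Gaussian vector, put
\[
\opt_\sigma=\inf_{f\in{\cal C}_k}\Pr\{f(X+\sigma Z)\ne Y\}.
\]
A {\it smoothed agnostic learner} outputs, with probability at least $2/3$, a
hypothesis $h$ such that $\err(h)\le\opt_\sigma+\epsilon$.

\citet{CKKMS24} considered concepts whose translates and dilates all have
Gaussian surface area at most $\Gamma$. Their learners need
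$d^{{\rm poly}(k\Gamma/\sigma\epsilon)}$ examples for sub-Gaussian $X$, and
$k^{{\rm poly}(\Gamma/\sigma\epsilon)}$ examples for $X$ in the unit ball. They
also proved the lower bound $d^{\Omega(\min\{k,\Gamma\})}$ in the statistical
query (SQ) model. This leaves open whether $k$ must occur in the exponent when
$\Gamma$ is small. For Gaussian $X$ it need not \citep{KOS08}.

\citet{KW25} removed the condition on the surface area and lowered the exponent
of $d$ to $\tilde O(k/\sigma^2)\ln(1/\epsilon)$. \citet{DK26} stated the general
goal of characterizing the complexity of smoothed agnostic learning. For
halfspaces and $\sigma\ge\epsilon$, they proved an SQ lower bound with exponent
$\Omega(1/\sigma^2+\ln(1/\epsilon))$. They asked whether concepts of higher
dimension admit stronger lower bounds, and showed that for Gaussian $X$ the
exponent $O(\ln(1/\epsilon)/\sigma^2)$ suffices for every $k$. So the best known
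upper exponent is the product of $k$, $1/\sigma^2$ and $\ln(1/\epsilon)$, while
the best known lower exponent is their sum.

In this paper we close this gap. Neither the product nor the sum is the right
answer. Throughout, we write
\begin{gather*}
\Lambda=k+\ln\frac1\epsilon,\qquad m=\frac{\Lambda}{\sigma^2},\qquad
J=\min\left\{\sqrt m,\frac1{\sigma^2}\right\},\\
H(d,m)=d\ln\left(1+\frac md\right)+m\ln\left(1+\frac dm\right).
\end{gather*}
The main result consists of Theorem~\ref{upper} (Section~\ref{sec-upper}) and
Theorem~\ref{lower} (Section~\ref{sec-lower}). For all $d\ge2$, all $k\le d$,
and all $\sigma,\epsilon$ below an absolute constant, the SQ complexity of
smoothed agnostic learning is
\begin{align}
&\left(e^{H(d,m)}/\epsilon\right)^{\Theta(1)}
&&\mbox{for sub-Gaussian inputs,}\label{main-1}\\
&\left(e^{J}/\epsilon\right)^{\Theta(1)}
&&\mbox{for inputs in the unit ball, if } d\ge J.\label{main-2}
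\end{align}
All implied constants are absolute. The upper bounds also hold for the sample
size and, up to a factor $d$, for the running time. For $d\ge m^2$, formula
(\ref{main-1}) reads
\[
d^{\,\Theta\left((k+\ln(1/\epsilon))/\sigma^2\right)}.
\]

The algorithm rests on an idea of \citet{VT12}, who built a trading strategy
that competes with arbitrary discontinuous decision rules applied to a randomly
rounded signal. They view the rounding of \citet{KF04} as a kernel, add kernels
together, apply defensive forecasting \citep{VTS05} to the sum, and take the
best response to the forecast. Their benchmark is a one-dimensional relative of
$\opt_\sigma$. In Section~\ref{sec-cal} we adapt their scheme to
classification. In Section~\ref{sec-upper} we run it with the kernel of a
Gaussian randomization whose level $s$ may be much larger than $\sigma$. The
point is that a $k$-dimensional concept randomized at level $\sigma$ is still
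close to a function of moderate norm for this coarser kernel.

To prove this we replace the Gaussian density by the square of a band-limited
function. Mollifiers of this form come from \citet{DKN10}, and band-limited
functions appear in the approximation theory of \citet{KW25}. Gaussian density
ratios were used by \citet{CKKMS24}, and kernels were applied to agnostic
learning with margin by \citet{SSS11}. In the sub-Gaussian case our
approximation could also be used in the polynomial regression of
\citet{KKMS08}.

The lower bounds of Section~\ref{sec-lower} follow the hidden-direction method
of \citet{DKS17}, with moments matched by duality as in \citet{DKPZ21} and
\citet{DK26}. Periodic perturbations of a Gaussian are familiar from the
continuous LWE problem \citep{BRST21}. We gain the factor $k$ by taking the
periods from a lattice that is a good packing and whose dual is a good packing
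too. For halfspaces we obtain the exponent $\ln(\sigma/\epsilon)/\sigma^2$, which
is optimal when $\sigma\ge\sqrt\epsilon$.

In Section~\ref{sec-area} we show that the lattice concepts have surface area at
most $2$, which answers the question on $k$ and $\Gamma$ above. We also find the
complexity of learning with a margin.

\section{Preliminaries}\label{prelim}

We write $|x|$ for the Euclidean norm, $Z$ for a standard Gaussian vector of the
appropriate dimension, and $\phi_s$ for the density of $sZ$. The letters $c$ and
$C$ denote positive absolute constants, which may change from line to line. Put
$T_\sigma f(x)=Ef(x+\sigma Z)$. Then
\[
2\Pr\{f(X+\sigma Z)\ne Y\}=1-E\,YT_\sigma f(X)=E|T_\sigma f(X)-Y|.
\]

A random vector $X\in\R^d$ is {\it sub-Gaussian} if
$Ee^{v\cdot X}\le2e^{|v|^2/2}$ for all $v$. The other usual definitions reduce to
this one by rescaling $X$ and $\sigma$. Each projection $U^TX$ is then
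sub-Gaussian as well. Since $e^{t|x|^2}=Ee^{\sqrt{2t}\,Z\cdot x}$, we have
\begin{equation}\label{sg-1}
Ee^{t|X|^2}\le2(1-2t)^{-d/2}\qquad(0\le t<1/2).
\end{equation}
The choice $t=1/4$ gives
\begin{equation}\label{sg-2}
\Pr\{|X|>r\}\le2\cdot2^{d/2}e^{-r^2/4},\qquad
E|X|^{2j}\le2\cdot2^{d/2}4^jj!.
\end{equation}
For $X=Z$ the leading factor $2$ can be dropped.

The function $H(d,m)$ is increasing and concave in $m$, since its derivative is
$\ln(1+d/m)$, and it tends to $0$ as $m\to0$. Hence it is subadditive in $m$, and
multiplying $m$ by a constant changes $H$ by at most a constant factor. Also,
$H(d,m)\ge\min\{d,m\}\ln2$.

A {\it kernel} is a function $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where
$\Phi$ maps into a Hilbert space. Its reproducing kernel Hilbert space (RKHS)
$\cal F$ consists of the functions $G(x)=\langle g,\Phi(x)\rangle$, and
$\|G\|_{\cal F}$ is the least norm of such a $g$. Neither the space nor the norm
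depends on the choice of $\Phi$.

Given a positive probability density $\mu$ on $\R^d$, the {\it kernel of the
randomization} $x\mapsto x+sZ$ is
\[
K(x,x')=\int\frac{\phi_s(z-x)\phi_s(z-x')}{\mu(z)}\,dz.
\]
Here $\Phi(x)=\phi_s(\cdot-x)/\mu\in L^2(\mu)$ and
$T_sf(x)=\langle f,\Phi(x)\rangle$. So every concept $f$, however irregular,
satisfies
\begin{equation}\label{unit}
\|T_sf\|_{\cal F}\le1.
\end{equation}
We use two densities. For $\mu=\phi_s$, Gaussian integration gives
\begin{equation}\label{ker-1}
K(x,x')=e^{x\cdot x'/s^2}=
\sum_{j\ge0}\frac{\langle x^{\otimes j},x'^{\otimes j}\rangle}{s^{2j}j!}.
\end{equation}
For $\mu=\phi_{\sqrt{1+s^2}}$ and $\rho=1/(1+s^2)$, it gives Mehler's kernel
\begin{equation}\label{ker-2}
K(x,x')=(1-\rho^2)^{-d/2}
\exp\frac{2\rho\,x\cdot x'-\rho^2(|x|^2+|x'|^2)}{2(1-\rho^2)}
=\sum_\alpha\rho^{|\alpha|}h_\alpha(x)h_\alpha(x'),
\end{equation}
where $h_\alpha$ are the orthonormal Hermite polynomials and $|\alpha|$ is the
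degree.

We need three standard facts on polynomials in one variable (see
\citealt{OD14}, Chapters 9 and 11). First,
$Ee^{i\omega Z}h_j(Z)=(i\omega)^je^{-\omega^2/2}/\sqrt{j!}$. Second, for unit
vectors $u,u'$, the expectation $Eh_j(u\cdot Z)h_l(u'\cdot Z)$ equals
$(u\cdot u')^j$ if $j=l$, and $0$ otherwise. Third, hypercontractivity and
H\"older's inequality give $(EP(Z)^2)^{1/2}\le3^\ell E|P(Z)|$ for every
polynomial $P$ of degree at most $\ell$.

An {\it SQ algorithm} \citep{Kea98} receives no examples. It adaptively submits
functions $q:\R^d\times\{-1,1\}\to[-1,1]$, and each is answered by an arbitrary
number within $\tau$ of $Eq(X,Y)$. The algorithm has {\it complexity} at most
$Q\ge1$ if it submits at most $Q$ queries and $\tau\ge1/Q$.

\section{Calibrated forecasting of labels}\label{sec-cal}

We first construct the learner in an online game, where nothing is assumed about
the data (see Fig~\ref{fig-1}). The probability of a mistake at step $i$ is
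$(1-a_iy_i)/2$.

\begin{figure}[h]
\fbox{\parbox{14.5cm}{%
{\bf Online classification protocol}.

\noindent{\bf FOR} $i=1,2,\dots$\\
{\it Nature} shows an input $x_i\in\R^d$.\\
{\it Learner} chooses a forecast $p_i\in[-1,1]$ and a decision $a_i\in[-1,1]$.\\
{\it Nature} shows the label $y_i\in\{-1,1\}$.\\
{\it Learner} makes a mistake if $y_i$ differs from a fresh random sign with
mean $a_i$.\\
{\bf ENDFOR}}}
\caption{Online classification protocol}\label{fig-1}
\end{figure}

The next theorem is the form of the argument of \citet{VT12} that we need. Ties
are handled by calibrating the decision together with the forecast, as in
\citet{Vov05}.

\begin{theorem}\label{online}
Let $K$ be a kernel with RKHS $\cal F$. {\it Learner} has a strategy, using at
most $n$ evaluations of $K$ at step $n$, such that for all $n$, all
$F:\R^d\to[-1,1]$ and all $G\in\cal F$,
\begin{align}
\sum_{i=1}^n\frac{1-a_iy_i}2\le{}&\sum_{i=1}^n\frac{1-F(x_i)y_i}2
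+\sum_{i=1}^n|F(x_i)-G(x_i)|\nonumber\\
&+\sqrt{(1+\|G\|_{\cal F}^2)\sum_{i=1}^n(1+K(x_i,x_i))}.\label{regret}
\end{align}
\end{theorem}
{\it Proof}. At step $n$ form the affine function
\[
R_n(a)=\sum_{i<n}(aa_i+K(x_n,x_i))(y_i-p_i).
\]
If $R_n(1)\ge0$, put $a_n=p_n=1$. If $R_n(1)<0$ and $R_n(-1)\le0$, put
$a_n=p_n=-1$. In the remaining case put $p_n=0$, and let $a_n$ be the root of
$R_n$ in $(-1,1)$. In all cases $R_n(a_n)(y_n-p_n)\le0$. Also $a_np_n=|p_n|$, so
the decision is a best response to the forecast.

Let $V_n=\sum_{i\le n}(y_i-p_i)(a_i,K(x_i,\cdot))\in\R\oplus{\cal F}$. Then
\begin{align*}
\|V_n\|^2-\|V_{n-1}\|^2
&=2R_n(a_n)(y_n-p_n)+(a_n^2+K(x_n,x_n))(y_n-p_n)^2\\
&\le4(1+K(x_n,x_n)).
\end{align*}
Since $a_ip_i=|p_i|\ge F(x_i)p_i$, we obtain
\[
\sum_{i=1}^n(F(x_i)-a_i)y_i\le\sum_{i=1}^n(F(x_i)-a_i)(y_i-p_i)
\le2\sum_{i=1}^n|F(x_i)-G(x_i)|+\langle(-1,G),V_n\rangle.
\]
The Cauchy--Schwarz inequality now gives (\ref{regret}). $\triangle$

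\medskip
We pass to independent examples and to statistical queries by standard means.

\begin{corollary}\label{batch}
Let $K$ be a continuous kernel, $B\ge1$ and $\epsilon\le1/2$. Suppose that
$EK(X,X)\le B$, and that for each $f\in{\cal C}_k$ there is $G\in\cal F$ with
\[
\|G\|_{\cal F}^2\le B,\qquad E|T_\sigma f(X)-G(X)|\le2\epsilon.
\]
Then the error $\opt_\sigma+C\epsilon$ can be attained, with probability at least
$2/3$, using $(B/\epsilon)^C$ examples, arithmetic operations and evaluations of
$K$. It can also be attained by an SQ algorithm of complexity $(B/\epsilon)^C$.
\end{corollary}
{\it Proof}. Run the strategy on $n=\lceil4B^2/\epsilon^2\rceil$ examples. Let
$A_i(x)$ be the decision it would make at step $i$ if $x_i$ were $x$. Choose
$i\le n$ and $\theta\in[-1,1]$ uniformly, and put $h=\sign(A_i-\theta)$. Taking
expectations in (\ref{regret}) with $F=T_\sigma f$ gives
$E\,\err(h)\le\opt_\sigma+3\epsilon$. By Markov's inequality,
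$\err(h)\le\opt_\sigma+4\epsilon$ with probability at least $\epsilon/3$. Repeat
this $O(1/\epsilon)$ times, and select the best hypothesis on a fresh sample of
size $O(\epsilon^{-2}\ln(1/\epsilon))$.

For the SQ algorithm, put $N=\lceil200B^2/\epsilon^2\rceil$. Take an orthonormal
basis $(e_l)$ of $\cal F$ and independent standard Gaussians $g_{jl}$, and define
the features $\zeta_j(x)=\sum_lg_{jl}e_l(x)$ for $j\le N$. Fix $f$ whose smoothed
error is within $\epsilon$ of $\opt_\sigma$, take the corresponding $G$, and put
$v_j=N^{-1}\sum_lg_{jl}\langle G,e_l\rangle$. For each $x$, the variable
$v\cdot\zeta(x)$ has mean $G(x)$ and variance at most $2BK(x,x)/N$. By Markov's
inequality, with probability at least $0.97$ over the $g_{jl}$,
\[
E|v\cdot\zeta(X)-G(X)|\le\epsilon,\qquad|v|^2\le100B/N,\qquad
E|\zeta(X)|^2\le100NB.
\]
Replace $\zeta(x)$ by $0$ wherever $|\zeta(x)|>R$. This changes $v\cdot\zeta$ in
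the mean by at most $|v|\,E|\zeta(X)|^2/R$, which is at most $\epsilon$ for some
$R\le(B/\epsilon)^C$.

The convex $R$-Lipschitz function $v\mapsto E|v\cdot\zeta(X)-Y|$ therefore has
minimum at most $2\opt_\sigma+6\epsilon$ on the ball $|v|^2\le100B/N$. The
coordinates of its subgradient $E\,\zeta(X)\sign(v\cdot\zeta(X)-Y)$, divided by
$R$, are statistical queries. So the projected subgradient method finds an
$\epsilon$-minimizer $\hat v$ with complexity $(B/\epsilon)^C$ (cf.\
\citealt{FGV17}). As $\theta$ runs over a grid of mesh $\epsilon$ in $[-1,1]$, the
average error of $\sign(\hat v\cdot\zeta-\theta)$ is at most
$\frac12E|\hat v\cdot\zeta(X)-Y|+C\epsilon$. Further $O(1/\epsilon)$ queries select
a good $\theta$. $\triangle$

\section{Competing with randomized low-dimensional concepts}\label{sec-upper}

It remains to choose the kernel. Each of (\ref{ker-1}) and (\ref{ker-2}) is
evaluated by $O(d)$ arithmetic operations and one exponentiation.

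\begin{theorem}\label{upper}
Let $1\le k\le d$, $0<\sigma\le1$ and $0<\epsilon\le1/2$. Smoothed agnostic
learning of ${\cal C}_k$ is possible with $Q$ examples in time $O(dQ)$, and also
by an SQ algorithm of complexity $Q$, where
\begin{itemize}
\item $Q=(e^{H(d,m)}/\epsilon)^C$ if $X$ is sub-Gaussian;
\item $Q=(e^J/\epsilon)^C$ if $|X|\le1$.
\end{itemize}
\end{theorem}
{\it Proof}. We begin by replacing the Gaussian randomization with a
band-limited one.

\begin{lemma}\label{band}
Let $\Omega=\sqrt{8m}$. For every measurable $g:\R^k\to[-1,1]$ there is a smooth
$F:\R^k\to[-1,1]$ such that, for all $t$ and $j$,
\[
|F(t)-T_\sigma g(t)|\le\epsilon,\qquad|\nabla^jF(t)|\le\Omega^j.
\]
Here the norm of a tensor is the Euclidean norm of the array of its entries.
\end{lemma}
{\it Proof}. Let $\psi_0=\sqrt{\phi_\sigma}$. The square of its unitary Fourier
transform is the density of $Z/(2\sigma)$. Define a real function $\psi$ by
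restricting this transform to the ball $|\xi|\le\Omega/2$. By Plancherel's
theorem and (\ref{sg-2}), we have $\|\psi\|_2\le1$ and
\[
\|\psi-\psi_0\|_2^2=\Pr\{|Z|>\sigma\Omega\}\le2^{k/2}e^{-2\Lambda}\le\epsilon^2/4.
\]
Hence $\|\psi^2-\phi_\sigma\|_1\le\|\psi-\psi_0\|_2\|\psi+\psi_0\|_2\le\epsilon$.
So the function
\[
F(t)=\int g(z)\psi(z-t)^2dz
\]
is bounded by $1$ and is within $\epsilon$ of $T_\sigma g$.

For $I\in\{1,\dots,k\}^l$, let $\partial_I$ be the corresponding partial
derivative of order $l$. Then
\[
\sum_I\|\partial_I\psi\|_2^2=\int|\xi|^{2l}|\hat\psi(\xi)|^2d\xi\le(\Omega/2)^{2l}.
\]
By Leibniz's rule, $\nabla^jF(t)$ is a sum of $2^j$ tensors. Up to the order of
indices, each has entries
$\pm\int g(z)\,\partial_I\psi(z-t)\,\partial_{I'}\psi(z-t)\,dz$, where $I$ and
$I'$ have fixed lengths $l$ and $j-l$. Such an entry is at most
$\|\partial_I\psi\|_2\|\partial_{I'}\psi\|_2$ in absolute value. So each of the
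tensors has norm at most $(\Omega/2)^j$. $\triangle$

\medskip
Returning to the theorem, let $f(x)=g(U^Tx)$, so that
$T_\sigma f(x)=T_\sigma g(U^Tx)$, and take $F$ from Lemma~\ref{band}. We check the
conditions of Corollary~\ref{batch} for a kernel that does not depend on $f$.

Suppose first that $X$ is sub-Gaussian. Let $j=\lceil240m\rceil$, and let $P$ be
the Taylor polynomial of $F$ at $0$ of degree $j-1$. Then
$|F(t)-P(t)|\le(\Omega|t|)^j/j!$. Apply (\ref{sg-2}) to $U^TX\in\R^k$. Since
$32e^2<240$ and $j\ge240\Lambda$, we get
\begin{equation}\label{taylor}
E|F(U^TX)-P(U^TX)|^2\le2^{1+k/2}\frac{(32m)^j}{j!}
\le2^{1+k/2}e^{-j}\le\epsilon^2.
\end{equation}
Thus $G(x)=P(U^Tx)$ satisfies $E|T_\sigma f(X)-G(X)|\le2\epsilon$. Inequality
(\ref{taylor}) holds for $X=Z$ too, so $EG(Z)^2\le4$.

Use the kernel (\ref{ker-2}) with $s^2=d/m$, that is, $\rho=m/(d+m)$. The degree
of $G$ is at most $240m$, and therefore
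\[
\|G\|_{\cal F}^2\le\sum_\alpha\rho^{-|\alpha|}(EG(Z)h_\alpha(Z))^2
\le4\left(1+\frac dm\right)^{240m}.
\]
By (\ref{sg-1}),
\[
EK(X,X)=(1-\rho^2)^{-d/2}Ee^{\rho|X|^2/(1+\rho)}
\le2(1-\rho)^{-d}=2\left(1+\frac md\right)^d.
\]
So we can take $B=4e^{240H(d,m)}$.

Now suppose that $|X|\le1$. Use the kernel (\ref{ker-1}) with $s^2=1/\Omega$, so
that $K(X,X)\le e^\Omega$. The function $G(x)=F(U^Tx)$ is the sum of its Taylor
series, and $|\nabla^jG(0)|\le\Omega^j$. The expansion in (\ref{ker-1}) gives
\begin{equation}\label{fock}
\|G\|_{\cal F}^2\le\sum_{j\ge0}\frac{|\nabla^jG(0)|^2}{j!\,\Omega^j}\le e^\Omega.
\end{equation}
So we can take $B=e^{\sqrt{8m}}$. Alternatively, use (\ref{ker-1}) with
$s=\sigma$ and $G=T_\sigma f$. By (\ref{unit}), we can then take
$B=e^{1/\sigma^2}$. The better of the two choices has $B\le e^{3J}$.

Finally, replace $\epsilon$ by $\epsilon/C$. This changes $m$, $H(d,m)$ and $J$ by
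at most constant factors. Theorem~\ref{upper} follows. $\triangle$

\medskip
The same proof gives a bound for individual sequences. Put $\epsilon=n^{-1/2}$,
$n\ge4$, and substitute (\ref{fock}) in (\ref{regret}). On any $n$ labeled points
of the unit ball, the regret against all $\sigma$-randomized $k$-dimensional
concepts is then at most $\sqrt n\exp(C\sqrt{k+\ln n}/\sigma)$. This online
benchmark was studied by \citet{MSZ25}, whose bounds are milder in $\sigma$ but
involve $d$ and the VC dimension.

\section{Optimality}\label{sec-lower}

We now show that only the constant $C$ in Theorem~\ref{upper} can be improved by
an SQ algorithm.

\begin{theorem}\label{lower}
There is $c>0$ such that, for $d\ge2$, $1\le k\le d$ and
$0<\sigma,\epsilon\le c$, every smoothed agnostic SQ learner for ${\cal C}_k$ has
complexity
\begin{itemize}
\item $Q\ge c(e^{H(d,m)}/\epsilon)^c$ if it works for all sub-Gaussian $X$;
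\item $Q\ge c(e^J/\epsilon)^c$ if it works for all $X$ in the unit ball and
$d\ge J$.
\end{itemize}
\end{theorem}
{\it Proof}. After two lemmas we construct two hard families of distributions.
Proposition~\ref{lattice} accounts for the term $k/\sigma^2$ of $m$, and
Proposition~\ref{single} for the term $\ln(1/\epsilon)/\sigma^2$.

Let $D_0$ be the distribution of a standard Gaussian input with an independent
uniform label. Call a family $D_U$, indexed by a random parameter $U$,
{\it $\delta$-hidden} if every query $q$ satisfies
\[
E_U(E_{D_U}q-E_{D_0}q)^2\le\delta^2.
\]

\begin{lemma}\label{hidden}
Suppose that an SQ algorithm of complexity $Q$ attains error at most
$1/2-\kappa$, with probability at least $2/3$, on each member of a
$\delta$-hidden family. Then $\delta^2(Q^3+\kappa^{-2})\ge2/3$.
\end{lemma}
{\it Proof}. Let the oracle for $D_U$ answer $E_{D_0}q$ whenever this is
allowed. Fix the random bits of the algorithm, and consider the run in which all
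answers are $E_{D_0}q$. Its queries and its output $h$ do not depend on $U$. By
Chebyshev's inequality, the actual run differs from it with probability at most
$Q\delta^2/\tau^2\le Q^3\delta^2$. The error of $h$ under $D_0$ is $1/2$. So its
error under $D_U$ is at most $1/2-\kappa$ with probability at most
$\delta^2/\kappa^2$. $\triangle$

\medskip
The next lemma says that a fast wave in a random direction is hidden, after a
very small correction. It holds for every ratio of frequency to dimension.

\begin{lemma}\label{wave}
Let $\omega\ge\lambda\ge2$, and let $w(t)$ be $\cos\omega t$ or $\sin\omega t$.
There is a measurable $\tilde w:\R\to\R$ with
$\sup|\tilde w-w|\le e^{-\lambda^2/8}$ and $E\tilde w(Z)=0$ that has the following
property. If $d\ge2$, $u$ is uniform on the unit sphere of $\R^d$, and
$q:\R^d\to[-1,1]$ is measurable, then
\begin{equation}\label{wave-1}
\left(E_u\left(E_Z\,q(Z)\tilde w(u\cdot Z)\right)^2\right)^{1/2}
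\le3e^{-H(d,\lambda^2)/160}.
\end{equation}
\end{lemma}
{\it Proof}. Norms and inner products in this proof refer to the standard
Gaussian measure. Let $\ell=\lfloor\lambda^2/10\rfloor$. The projection of $w$ on
the polynomials of degree at most $\ell$ has squared norm at most
\[
\sum_{j\le\ell}e^{-\omega^2}\frac{\omega^{2j}}{j!}
\le\sum_{j\ge0}e^{\ell-j}e^{-\omega^2}\frac{\omega^{2j}}{j!}
=e^{\ell-(1-1/e)\omega^2}.
\]
Hence each such polynomial $P$ satisfies
\[
|\langle w,P\rangle|\le(3\sqrt e)^\ell e^{-0.3\lambda^2}\|P\|_1
\le e^{-\lambda^2/8}\|P\|_1.
\]
By the Hahn--Banach theorem there is a function $w^\circ$ with
$|w^\circ|\le e^{-\lambda^2/8}$ and $\langle w^\circ,P\rangle=\langle w,P\rangle$
for all these $P$. Put $\tilde w=w-w^\circ$. It is orthogonal to all polynomials
of degree at most $\ell$.

Consider any uniformly bounded family of functions $v_u$. Put
$\beta(u)=\langle q,v_u\rangle$, and let $u'$ be an independent copy of $u$. The
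Cauchy--Schwarz inequality, used twice, gives
\[
E\beta^2=\langle q,E\beta(u)v_u\rangle
\le\left(E\beta(u)\beta(u')\langle v_u,v_{u'}\rangle\right)^{1/2}
\le(E\beta^2)^{1/2}\left(E\langle v_u,v_{u'}\rangle^2\right)^{1/4}.
\]
Therefore,
\begin{equation}\label{gram}
(E\beta^2)^{1/2}\le\left(E\langle v_u,v_{u'}\rangle^2\right)^{1/4}.
\end{equation}
Write $H=H(d,\lambda^2)=H_1+H_2$, where $H_1=d\ln(1+\lambda^2/d)\le\lambda^2$ and
$H_2=\lambda^2\ln(1+d/\lambda^2)\le d$.

Suppose that $d>2\lambda^2$. Take $v_u(x)=\tilde w(u\cdot x)$ and $n=\ell+1$, so
that $\lambda^2/10<n\le\lambda^2$. Since $|\tilde w|\le2$, its Hermite expansion
gives $|\langle v_u,v_{u'}\rangle|\le4|u\cdot u'|^n$. Also,
\[
E(u\cdot u')^{2n}=\frac{(2n-1)!!}{d(d+2)\cdots(d+2n-2)}\le\left(\frac nd\right)^n.
\]
By (\ref{gram}), the left side of (\ref{wave-1}) is at most
$2(\lambda^2/d)^{\lambda^2/40}$. This is enough, because here
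$H\le2H_2\le4\lambda^2\ln(d/\lambda^2)$.

Suppose that $d\le2\lambda^2$. Take $v_u(x)=w(u\cdot x)$. Then
\[
\langle v_u,v_{u'}\rangle=
\tfrac12\left(e^{-\omega^2|u-u'|^2/2}\pm e^{-\omega^2|u+u'|^2/2}\right).
\]
We have $\Pr\{|u-u'|\le r\}\le r^{d-1}$, since this cap lies on the boundary of a
convex subset of a ball of radius $r$. Choose $r=(1+\lambda^2/d)^{-1/4}$. The
inequalities $d-1\ge d/2$ and $x/\sqrt{1+x}\ge\ln(1+x)$ give
\[
E\langle v_u,v_{u'}\rangle^2\le Ee^{-\lambda^2|u-u'|^2}
\le r^{d-1}+e^{-\lambda^2r^2}\le2e^{-H_1/8}.
\]
So the left side of (\ref{wave-1}) is at most
$2^{1/4}e^{-H_1/32}+e^{-\lambda^2/8}\le3e^{-H_1/32}$. Here
$H_2\le d\le H_1/\ln(3/2)$, whence $H\le4H_1$ and (\ref{wave-1}) holds again.
$\triangle$

\medskip
Define the {\it $\gamma$-margin error} of a concept $f$ as the probability that
$f(X+v)\ne Y$ for some $v$ with $|v|\le\gamma$.

\begin{proposition}\label{lattice}
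There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, $d\ge2$ and $k\le d$,
some family of distributions $D_U$ has the following properties.
\begin{itemize}
\item The input $X$ is sub-Gaussian under each $D_U$.
\item For each $U$, some $f_U\in{\cal C}_k$ has $5\sigma\sqrt k$-margin error at
most $e^{-5k}$, and $\Pr\{f_U(X+\sigma Z)\ne Y\}\le e^{-4k}$.
\item An SQ algorithm that attains error at most $0.4$ on each $D_U$, with
probability at least $2/3$, has complexity at least $ce^{cH(d,k/\sigma^2)}$.
\end{itemize}
\end{proposition}
{\it Proof}. By the Conway--Thompson theorem (\citealt{MH73}, Chapter II, \S9),
there is $c_0\in(0,1]$ such that every $\R^k$ contains a self-dual lattice $L_0$
whose nonzero vectors have length at least $c_0\sqrt k$. Such a lattice has
covolume $1$. Put
\[
b=10^4/c_0,\qquad L=b\sigma L_0,\qquad L^*=\frac{2\pi}{b\sigma}L_0.
\]
Distinct points of $L$ are at distance at least $\Delta=10^4\sigma\sqrt k$. The
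frequencies of $L$-periodic functions form the lattice $L^*$. Its nonzero vectors
have length at least $\lambda=c_1\sqrt k/\sigma$, where $c_1=2\pi c_0/b$. Put
$\eta=b^ke^{-\lambda^2/8}$. Choose the absolute constant $\sigma_0\le10^{-4}$ so
that $\sigma\le\sigma_0$ implies
\begin{equation}\label{small}
\lambda\ge2,\qquad\eta\le e^{-10k},\qquad\ln(1+\lambda^2/k)\ge320\ln b.
\end{equation}

{\it The distributions}. By Poisson summation,
\[
\Theta(t):=(b\sigma)^k\sum_{v\in L}\phi_\sigma(t-v)
=\sum_{\xi\in L^*}\theta_\xi\cos(\xi\cdot t),\qquad
\theta_\xi=e^{-\sigma^2|\xi|^2/2}.
\]
A comparison of volumes shows that at most $(2j+3)^k$ points of $L$ have norm
below $(j+1)\Delta$. Therefore,
\begin{equation}\label{mass}
\sum_\xi\theta_\xi=\Theta(0)\le\left(\frac b{\sqrt{2\pi}}\right)^k
\Big(1+\sum_{j\ge1}(2j+3)^ke^{-10^8j^2k/2}\Big)\le b^k.
\end{equation}
In particular,
\begin{equation}\label{flat}
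\sum_{\xi\ne0}e^{-|\xi|^2/2}\le e^{-\lambda^2/4}\sum_\xi\theta_\xi\le\eta.
\end{equation}
For $\xi\ne0$, let $\tilde w_\xi$ be the function that Lemma~\ref{wave} assigns to
$\cos(|\xi|t)$. Put
\[
\nu(t)=1+\frac1{1+\eta}\sum_{\xi\ne0}\theta_\xi\,
\tilde w_\xi\left(\frac{\xi\cdot t}{|\xi|}\right).
\]
By (\ref{mass}), $(1+\eta)\nu$ differs from $\Theta+\eta$ by at most $\eta$. Hence
$0\le\nu\le\Theta+2\eta$. Moreover, $E\nu(Z)=1$.

Let $U$ be a uniformly random $d\times k$ matrix with orthonormal columns. Under
$D_U$ the label is uniform. Given $Y=-1$, the input has density $\phi_1(x)$.
Given $Y=1$, it has density $\nu(U^Tx)\phi_1(x)$.

{\it The tails}. We have
$Ee^{v\cdot Z}\cos(U\xi\cdot Z)=e^{|v|^2/2-|\xi|^2/2}\cos(U\xi\cdot v)$. Together
with (\ref{flat}) this gives $E(e^{v\cdot X}\mid Y=1)\le(1+3\eta)e^{|v|^2/2}$. So
$X$ is sub-Gaussian given either label, and the first item follows.

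{\it The concept}. Put $\gamma=5\sigma\sqrt k$. Let $S$ be the union of the closed
balls of radius $2\gamma$ around the points $v\in L$ with $|v|\le20\sqrt k$. Put
$f_U(x)=1$ if $U^Tx\in S$, and $f_U(x)=-1$ otherwise.

By Poisson summation and (\ref{flat}), the Gaussian expectation of a nonnegative
$L$-periodic function is at most $1+\eta$ times its average over a period. Write
$W=U^TX$. If $Y=-1$, a margin error requires $\dist(W,L)\le3\gamma$. The balls of
radius $\Delta/2$ around $L$ do not overlap, so this has conditional probability
at most
\[
(1+\eta)(6\gamma/\Delta)^k=(1+\eta)\,0.003^k\le e^{-5k}.
\]
If $Y=1$, a margin error requires $\dist(W,L)>\gamma$ or $|W|>10\sqrt k$. The
average of $\Theta(t)\,1\{\dist(t,L)>\gamma\}$ over a period is at most
$\Pr\{\sigma|Z|>\gamma\}$, where $Z\in\R^k$. By (\ref{sg-2}), the conditional
probability of a margin error is at most
\[
(1+\eta)2^{k/2}e^{-25k/4}+2\eta+2^{1+k/2}e^{-25k}\le e^{-5k}.
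\]
The smoothed error exceeds the margin error by at most
$\Pr\{\sigma|U^TZ|>\gamma\}\le e^{-5k}$. This gives the second item.

{\it The queries}. For each $\xi\ne0$, the vector $U\xi/|\xi|$ is uniform on the
sphere. Apply (\ref{wave-1}) to $q(\cdot,1)$ and to each term of $\nu$. By
Minkowski's inequality and (\ref{mass}), the family is $\delta$-hidden with
$\delta=3b^ke^{-H(d,\lambda^2)/160}$. Since $d\ge k$, (\ref{small}) implies
\[
H(d,\lambda^2)\ge d\ln(1+\lambda^2/d)\ge k\ln(1+\lambda^2/k)\ge320k\ln b.
\]
Hence $\delta\le3e^{-H(d,\lambda^2)/320}\le3e^{-cH(d,k/\sigma^2)}$.
Lemma~\ref{hidden} with $\kappa=0.1$ gives the third item. $\triangle$

\begin{proposition}\label{single}
Let $d\ge2$, $\sigma\le\sigma_0$ and $\epsilon\le10^{-3}$. A smoothed agnostic SQ
learner for ${\cal C}_1$ with standard Gaussian inputs has complexity
$Q\ge c(e^{H(d,\lambda^2)}/\epsilon)^c$, where
$\lambda^2=\ln(1/\epsilon)/\sigma^2$. If $\sigma\ge10^4\epsilon$, the same holds for
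the class of halfspaces, with $\lambda^2=\ln(\sigma/\epsilon)/\sigma^2$.
\end{proposition}
{\it Proof}. For any fixed distribution of $X$ we have
\begin{equation}\label{trivial}
Q\ge1/(4\epsilon).
\end{equation}
Indeed, let $Y$ be independent of $X$, with mean $4\epsilon$ or $-4\epsilon$.
Constant concepts, which are limits of halfspaces, give
$\opt_\sigma=1/2-2\epsilon$ in both cases. If $\tau\ge4\epsilon$, the oracle may
answer identically in the two cases. But the two errors of any hypothesis add up
to $1$, so they cannot both be at most $1/2-\epsilon$.

Now apply Lemma~\ref{wave} to $w(t)=\sin\lambda t$. Under $D_u$, let $X$ be
standard Gaussian and let $E(Y\mid X)=\tilde w(u\cdot X)/2$. Inequality
(\ref{wave-1}), applied to $(q(\cdot,1)-q(\cdot,-1))/2$, shows that this family is
$\delta$-hidden with $\delta=3e^{-H(d,\lambda^2)/160}$.

Put $V=u\cdot(X+\sigma Z)/\sqrt{1+\sigma^2}$ and
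$\omega=\lambda/\sqrt{1+\sigma^2}\ge1$. Then $V$ is standard Gaussian and
\[
E(\sin(\lambda u\cdot X)\mid V)=e^{-\sigma^2\omega^2/2}\sin\omega V.
\]
Consider a concept $f(x)=g(u\cdot x/\sqrt{1+\sigma^2})$ with
$A:=E\,g(V)\sin\omega V\ge0$. Its smoothed error is at most
\begin{equation}\label{adv}
\frac12-\frac14\left(Ae^{-\sigma^2\lambda^2/2}-e^{-\lambda^2/8}\right).
\end{equation}
For both choices of $\lambda$ we have $e^{-\lambda^2/8}\le\epsilon$. For the second
one this follows from
$(\epsilon/\sigma)^{1/(8\sigma^2)}\le(\epsilon/\sigma)e^{1-1/(8\sigma^2)}$ and
$\sigma\le10^{-4}$.

For the first claim take $g(t)=\sign\sin\omega t$. Then
$A\ge E\sin^2\omega V\ge1/3$, and so
$Ae^{-\sigma^2\lambda^2/2}\ge\sqrt\epsilon/3\ge9\epsilon$. For the second claim take
$g(t)=\sign t$. Then
\[
A=\sqrt{\frac2\pi}\int_0^\omega e^{(t^2-\omega^2)/2}dt
\ge\sqrt{\frac2\pi}\int_0^\omega e^{-\omega(\omega-t)}dt\ge\frac1{2\lambda},
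\]
and so
$Ae^{-\sigma^2\lambda^2/2}\ge\frac\epsilon2
\sqrt{(\sigma/\epsilon)/\ln(\sigma/\epsilon)}\ge9\epsilon$.

In both cases (\ref{adv}) is at most $1/2-2\epsilon$, and the learner attains
error at most $1/2-\epsilon$. Lemma~\ref{hidden} and (\ref{trivial}) give
$17\delta^2Q^3\ge2/3$. It remains to take the geometric mean of this bound on $Q$
and (\ref{trivial}). $\triangle$

\medskip
We can now finish the proof of Theorem~\ref{lower}. Let $\sigma\le\sigma_0$ and
$\epsilon\le10^{-3}$. A learner for ${\cal C}_k$ attains error at most $0.4$ on the
family of Proposition~\ref{lattice}, and it is also a learner for ${\cal C}_1$.
Since
\[
H(d,m)\le H(d,k/\sigma^2)+H(d,\ln(1/\epsilon)/\sigma^2),
\]
the geometric mean of the two lower bounds gives the first item.

We reduce the second item to the first. Put $a=\sigma_0^2/32$ and
\[
d'=\lceil aJ\rceil,\qquad k'=\min\{k,d'\},\qquad
\sigma'=4\sigma\sqrt{d'},\qquad\epsilon'=\epsilon+e^{-d'}.
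\]
Note that $J\ge1/\sigma$. So, for $\sigma$ and $\epsilon$ below an absolute
constant, $2\le d'\le2aJ\le d$ and $\epsilon'\le10^{-3}$. Also
$\sigma'\le\sigma_0$, because $J\le1/\sigma^2$. Map $\R^{d'}$ into the unit ball of
$\R^d$ by
\begin{equation}\label{shrink}
x\mapsto\frac{x}{4\sqrt{d'}}\,1\{|x|\le4\sqrt{d'}\},
\end{equation}
with the remaining coordinates set to zero. By (\ref{sg-2}), a sub-Gaussian
input is truncated with probability at most $e^{-d'}$. Compose the queries and
the output of a learner for the ball with (\ref{shrink}). The result is a learner
of the same complexity for sub-Gaussian inputs, with parameters
$d',k',\sigma',\epsilon'$.

For these parameters,
$k'+\ln(1/\epsilon')\ge\min\{\Lambda,d'\}-\ln2\ge\frac12\min\{\Lambda,d'\}$. Since
$m\ge J^2$ and $d'\le J$, we obtain
\[
m':=\frac{k'+\ln(1/\epsilon')}{\sigma'^2}
\ge\frac1{32}\min\left\{\frac m{d'},\frac1{\sigma^2}\right\}\ge\frac J{32}.
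\]
Thus $H(d',m')\ge cJ$. The first item and (\ref{trivial}) now give the second.
$\triangle$

\section{Competing with concepts of small surface area or large margin}
\label{sec-area}

The Gaussian surface area of a set $S$ with smooth boundary is
$\int_{\partial S}\phi_1$. Following \citet{CKKMS24}, let ${\cal C}_{k,\Gamma}$
consist of those $f\in{\cal C}_k$ for which every translate and dilate of
$\{f=1\}$ has Gaussian surface area at most $\Gamma$. Under Gaussian inputs this
class is agnostically learnable in time $d^{{\rm poly}(\Gamma/\epsilon)}$, whatever
$k$ is \citep{KOS08}. The next theorem shows that nothing similar holds for
sub-Gaussian inputs.

\begin{theorem}\label{area}
Let $\sigma\le\sigma_0$, $\ln(1/\sigma)\le k\le d$ and $\epsilon\le1/3$. Every
smoothed agnostic SQ learner for ${\cal C}_{k,2}$ with sub-Gaussian inputs has
complexity at least $ce^{cH(d,k/\sigma^2)}$. This holds even under the promise
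$\opt_\sigma\le e^{-4k}$. For $d\ge k^2/\sigma^4$ the bound is
$d^{\Omega(k/\sigma^2)}$.
\end{theorem}
{\it Proof}. It suffices to show that the concepts $f_U$ of
Proposition~\ref{lattice} belong to ${\cal C}_{k,2}$. A cylinder has the same
Gaussian surface area as its base, so we work in $\R^k$. The set $S$ is a union of
balls of radius $r=10\sigma\sqrt k=\Delta/1000$, with centers at least $\Delta$
apart. For $t\in\R^k$ and $s>0$, the Gaussian surface area of $(S-t)/s$ is the
surface integral
\[
s\int_{\partial S}\phi_s(y-t)\,dy.
\]
Every Euclidean ball has Gaussian surface area at most $1$ \citep{KOS08}. So a
ball whose center is nearest to $t$ contributes at most $1$.

Any other center $v$ satisfies $|v-t|\ge\Delta/2$. If $|y-v|=r$ and
$|y'-v|\le\Delta/4$, then
\[
|y-t|\ge\tfrac34|v-t|\ge\tfrac12|y'-t|,
\]
and hence $\phi_s(y-t)\le2^k\phi_{2s}(y'-t)$. We average this over $y'$ and
integrate over $y$. The area of a sphere of radius $r$, divided by the volume of
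a ball of radius $\Delta/4$, is $(k/r)(4r/\Delta)^k$. The balls of radius
$\Delta/4$ around the centers are disjoint, and they lie in the slab
$|y'_1|\le21\sqrt k$. So all the other balls together contribute at most
\[
s\,\frac kr\left(\frac{8r}\Delta\right)^k\Pr\{|t_1+2sZ_1|\le21\sqrt k\}
\le\frac kr\,0.008^k\,\frac{21\sqrt k}{\sqrt{2\pi}}
\le\frac{e^{-k}}\sigma\le1.
\]
The total is at most $2$. $\triangle$

\medskip
The last result involves no smoothing. A {\it $\gamma$-margin learner} must come
within $\epsilon$ of the least $\gamma$-margin error in ${\cal C}_k$, with
probability at least $2/3$, for every distribution with $|X|\le1$.

\begin{corollary}\label{margin}
For $\gamma\le1$ and $\epsilon\le1/3$, $\gamma$-margin learning is possible with
$Q=e^{C(k+\ln(1/\epsilon))/\gamma}$ examples in time $O(dQ)$, and also with SQ
complexity $Q$. If $\gamma\le\sigma_0^2/2$ and $d\ge k/\gamma$, then every
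$\gamma$-margin SQ learner has complexity at least $ce^{ck/\gamma}$.
\end{corollary}
{\it Proof}. Put $\sigma=\gamma/(2\sqrt\Lambda)$. By (\ref{sg-2}),
$\Pr\{\sigma|U^TZ|>\gamma\}\le2^{k/2}e^{-\Lambda}\le\epsilon$. So $\opt_\sigma$
exceeds the least margin error by at most $\epsilon$. Since
$J\le\sqrt m=2\Lambda/\gamma$, Theorem~\ref{upper} gives the upper bound, after
$\epsilon$ is halved.

For the lower bound, take the family of Proposition~\ref{lattice} in dimension
$d'=\lfloor k/\gamma\rfloor$ with $\sigma=\sqrt{k/d'}\le\sigma_0$, and apply the map
(\ref{shrink}). The margin becomes $5k/(4d')\ge\gamma$, and the margin error is at
most $e^{-5k}+e^{-d'}$. So the learner attains error at most $0.4$. It remains to
note that $H(d',k/\sigma^2)=H(d',d')\ge d'$. $\triangle$

\section{Conclusion}

We have found the SQ complexity of smoothed agnostic learning of
low-dimensional concepts, up to a constant factor in the exponent, for
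sub-Gaussian inputs and for inputs in the unit ball. The intrinsic dimension and
the accuracy enter the exponent through the sum $k+\ln(1/\epsilon)$. A bound on the
surface area does not reduce the dependence on $k$.

The upper bounds come from a single forecasting algorithm. Only the kernel of
randomization changes from one setting to another.

The results have limits. The lower bounds apply to SQ algorithms, and they
require $\sigma$ to be below a small absolute constant. We have not tried to
optimize the constants. We also do not know whether polynomial time is possible,
for fixed $k$, $\sigma$ and $\epsilon$, when the input is only assumed to have
bounded covariance.

\end{document}
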